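\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{observation}{Observation}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\def\qed{\hfill$\square$}
\def\bR{\mathbf{R}}
\def\bE{\mathbf{E}}
\def\cX{\mathcal{X}}
\def\cN{\mathcal{N}}
\def\cI{\mathcal{I}}
\def\mR{\mathfrak{R}}
\def\mr{\mathfrak{r}}
\def\one{\mathbf{1}}
\def\Prob{\mathrm{Prob}}
\def\Risk{\mathrm{Risk}}
\def\KL{\mathrm{KL}}
\def\Tr{\mathrm{Tr}}
\def\wh{\widehat}

\title{How far from minimax are polyhedral estimates\\ of linear forms of sparse signals?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Juditsky and Nemirovski estimate a linear form $g^Tx$ of an $s$-sparse signal $x\in\bR^n$ from
$\omega=Ax+\xi$, with no assumptions on $A$, by polyhedral estimates with computable risk bounds.
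We determine how close to the minimax risk this approach can come under Gaussian noise, when it is granted
any number of contrasts, the exact sparsity constraint and unlimited computation.
Let $D=s\ln(en/s)$. For every $A$ and $g$, the resulting ideal bound is within a factor $O(D^{1/2})$ of the
minimax risk at sparsity $s$, and within a factor $O(D^{1/6})$ of the minimax risk at sparsity $2s$.
Both factors are sharp. The first is attained against sparsity $ks$ for every fixed $k\in[1,2)$, and the second for
every fixed $k\geq2$. The second is a lower bound on the actual risk as well, with or without debiasing.
The exponent $1/6$ comes from an information inequality describing when Gaussian noise hides the sign of a random vector.
\end{abstract}

\section{Introduction}

\paragraph{The problem.} We observe
\begin{equation}\label{obs}
\omega=Ax+\xi,
\end{equation}
where $A\in\bR^{m\times n}$ is known, $\xi$ is Gaussian noise, and $x$ is an unknown $s$-sparse point of a
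convex compact set $\cX=-\cX$. The target is $g^Tx$.

The polyhedral estimate of \cite{JN26} fixes a contrast matrix $H$, minimizes $\|u\|_1$ over the $u\in\cX$
with $\|H^T(\omega-Au)\|_\infty\leq1$, and reports $g^Tu$. Its risk is bounded by maximizing $g^Tz$ over a
tractable set containing the recovery error, and $H$ is chosen to minimize that bound. The design is optimal for the bound, but
the bound is not compared in \cite{JN26} with the minimax risk.

One could hope to improve it by using more contrasts, a tighter relaxation, or a better decoder. All such
improvements stop at
\[
\mR_s=\inf_H\max_{x,x'}\left\{g^T(x-x'):\ x,x'\in\cX\ \hbox{are $s$-sparse},\ \|H^TA(x-x')\|_\infty\leq2\right\},
\]
where $H$ runs through all matrices for which $\|H^T\xi\|_\infty\leq1$ with the prescribed probability.
We call $\mR_s$ the \emph{ideal polyhedral bound}. We ask how large it can be compared with $\Risk^*_S$, the minimax risk over
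the $S$-sparse signals in $\cX$.

\paragraph{Related work.} Without sparsity, one contrast is enough to reach the minimax risk up to a constant
\cite{D94,JN09}. Polyhedral estimates of linear images are nearly minimax on many convex sets \cite{JN20a}.
On a union of $N$ convex sets, the minimax risk of a linear form is at most $O(\sqrt{\ln N})$ times the two-point lower bound
\cite{CL04,JN20b}. Our factor $D^{1/2}$ is the sparse version of this.

Sums of sparse normal means \cite{CL04,CCT17} show that the two-point bound can be loose by that much. They do not show
that the polyhedral bound can be loose. Lower bounds for sparse regression, such as \cite{CG17,XH26}, concern regular random
designs. We know of no earlier comparison better than $D^{1/2}$ for an arbitrary $A$, and of no earlier example separating $\mR_s$ from the
minimax risk by a power of $s$.

Several tools are borrowed. Domination by a Gaussian in the convex order is the subject of \cite{vH25}, and couplings
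with log-concave conditional laws appear in work on Talagrand's convexity problem \cite{HST26}. We prove the version we need.
The martingale embedding is from \cite{EM20}. Selecting blocks by their energy before summing is used in
\cite{CD19}. Lemma \ref{generic} is an elementary relative of the list-decoding bounds for generic codes \cite{BGM23}.

\paragraph{Our contribution.} Put $D=s\ln(en/s)$. For every $A$, $g$ and $\cX$ we prove
\begin{equation}\label{main}
\mR_s\leq C\,D^{1/2}\,\Risk^*_s,\qquad\qquad \mR_s\leq C\,D^{1/6}\,\Risk^*_{2s}.
\end{equation}
The second inequality is a minimax lower bound valid for every sensing matrix. We then construct matching examples, in which $\cX$ is
a box and $A$ has full column rank. For fixed $k$, large $s$ and $n\geq256k^2s^3$, the outcome is
\[
\sup_{A,\,g,\,\cX}\ \frac{\mR_s}{\Risk^*_{\lfloor ks\rfloor}}\ \asymp\
\begin{cases}\left(s\ln(en/s)\right)^{1/2},&1\leq k<2,\\[2pt]
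\left(s\ln(en/s)\right)^{1/6},&k\geq2,\end{cases}
\]
with constants depending only on $k$ and the confidence level.

Thus the near-optimality known for convex sets does not survive sparsity, and the obstacle is not computational.
The gap persists when the competing estimate must handle any fixed multiple of the sparsity. In the second example the loss is also in the \emph{actual}
risk of the estimates of \cite{JN26}, whatever the contrasts and the linear correction.

Here is the reason for the exponent $1/6$. Take a random signal that just escapes all contrasts, and scale it by $t\ll1$.
Quadratic statistics are even, so they cannot reveal its sign. They can reveal about $t^4D$ nats on its location, and each
such nat is worth about $t^2$ to a linear statistic. The sign becomes visible when $t^6D\asymp1$.

\paragraph{Organization of the paper.} Section \ref{prelim} fixes the setting and relates $\mR_s$ to the bounds of
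\cite{JN26}. Section \ref{lower} proves (\ref{main}). Section \ref{examples} contains the two examples. Two lemmas of linear algebra are
proved in the appendix.

\section{Preliminaries}\label{prelim}

\subsection{Observation scheme and risk}
We use the Gaussian scheme of \cite{JN26}: $\xi\sim\cN(0,\varsigma^2I_m)$ with an unknown noise level $\varsigma\in[0,\sigma]$.
Rescaling $A$, we assume $\sigma=1$. A tolerance $\epsilon\in(0,1/4]$ is fixed throughout. The letters $c,C$ denote positive constants
that depend only on $\epsilon$.

Let $\cX^S$ be the set of $x\in\cX$ with $\|x\|_0\leq S$. The risk of an estimate $\wh g$ is
\[
\Risk_\epsilon[\wh g|\cX^S]=\inf\left\{\rho:\ \Prob\{|\wh g(Ax+\xi)-g^Tx|>\rho\}\leq\epsilon\quad\forall x\in\cX^S,\ \varsigma\leq1\right\},
\]
and $\Risk^*_S$ is its infimum over all estimates, randomized ones included. Our minimax lower bounds use only
$\varsigma=1$. So the comparisons of $\mR_s$ with $\Risk^*_S$ also hold when the noise level is known.

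\subsection{Polyhedral estimates and the ideal bound}
Below $G$ is a standard Gaussian vector in $\bR^m$. A matrix $H$ with $m$ rows is \emph{valid} if
$\Prob\{\|H^TG\|_\infty\leq1\}\geq1-\epsilon$. The $(1-\epsilon)$-admissible matrices of \cite{JN26} are valid.
The columns of a valid matrix have Euclidean norm at most 1, because $\Prob\{|G_1|>1\}>1/4$. We set
\[
\mr_s[H]=\max\left\{g^Tz:\ z\in\cX^s-\cX^s,\ \|H^TAz\|_\infty\leq2\right\},\qquad \mR_s=\inf_{H\ \rm valid}\mr_s[H].
\]

\begin{observation}\label{ideal}
One has $\Risk^*_s\leq\mR_s$. The risk bound of \cite[Proposition 3.1]{JN26} is at least $\mR_s$, and the bound of
\cite[Proposition 3.2]{JN26} for the linearly corrected estimate is at least $\mR_s/2$.
\end{observation}
{\bf Proof.} Choose any $u\in\cX^s$ with $\|H^T(\omega-Au)\|_\infty\leq1$ and report $g^Tu$. This estimate has risk at most $\mr_s[H]$.

The first bound of \cite{JN26} is the maximum of $g^Tz$ over the $z\in\cX-\cX$ with $\|z\|_1\leq2s\|z\|_\infty$ and
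$\|H^TAz\|_\infty\leq2$. This set contains the one defining $\mr_s[H]$.

The second bound is $\widetilde\rho=\max_{z\in Z}(g-A^Tf)^Tz+\pi(f)$. Here $Z$ contains the same set, and $\pi(f)$ is a quantile of
$|f^TG|$ chosen so that $H'=[H,f/\pi(f)]$ is valid (take $H'=H$ if $f=0$). Hence
$\mr_s[H']\leq\max_{z\in Z}(g-A^Tf)^Tz+2\pi(f)\leq2\widetilde\rho$. \qed

\subsection{Starting points}
We write $\|\cdot\|$ for the Euclidean norm, $\one$ for the all-ones vector, $\gamma$ for the standard Gaussian law, and $\cI(\cdot\,;\cdot)$ for
mutual information. For a seminorm $\phi$ on $\bR^m$, let $\overline\phi=\bE\phi(G)$.

\begin{observation}\label{onehot} Let $\phi$ be a seminorm on $\bR^m$.
\begin{enumerate}
\item[\rm(a)] $\phi(w)\leq\sqrt{\pi/2}\,\|w\|\,\overline\phi$ for every $w$.
\item[\rm(b)] Fix disjoint groups of $N\geq2$ coordinates. Let the random vector $E$ vanish outside these groups and equal $e_J-\one/N$
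in each of them, with independent uniform $J\in\{1,\dots,N\}$. Then $\bE\phi(E)\leq C\,\overline\phi/\sqrt{\ln N}$.
\item[\rm(c)] If $\phi(y)=\|H^Ty\|_\infty$ with $H$ valid, then $\overline\phi\leq2$.
\end{enumerate}
\end{observation}
{\bf Proof.} For (a), apply Jensen's inequality conditionally on $w^TG$. For (b), let $J$ be the position of the largest entry of
$G$ in the group. The conditional mean of $G$ given all these positions is $\kappa E$, where
$\kappa=\frac N{N-1}\bE\max_{j\leq N}G_j\geq c\sqrt{\ln N}$, and Jensen's inequality applies again.
In (c), $\phi(G)$ has median at most 1. It has variance at most 1 because $\phi$ is 1-Lipschitz. \qed

\medskip
The next lemma, proved in the appendix, lets us treat some rows of the sensing matrix as noiseless.

\begin{lemma}\label{exact}
Let $F$ and $A_0$ be matrices with $n$ columns, and let $\rho>0$. Suppose that some estimate based on $(Fx,\,A_0x+\xi_0)$ is within $\rho$ of $g^Tx$ with
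probability at least $1-\epsilon/2$, for every $S$-sparse $x\in\bR^n$ and every noise level $\varsigma\leq1$. Then for all large $\lambda$, all
$\delta$ and all $\cX$, the matrix $A=[\lambda F;A_0;\delta I_n]$ satisfies $\Risk^*_S\leq2\rho$.
\end{lemma}

\section{Lower bounds on the minimax risk}\label{lower}

\subsection{From contrasts to a prior}
If no valid contrast matrix excludes a set of points, then these points are nearly conditional means of a Gaussian vector.

\begin{lemma}\label{prior}
Let $y_1,\dots,y_N\in\bR^m$ form a set symmetric about the origin. Assume that for every valid $H$ there is an $i$ with
$\|H^Ty_i\|_\infty\leq\epsilon$. Then there is a random index $\iota$, defined jointly with $G$, such that
\begin{enumerate}
\item[\rm(i)] each function $\pi_i(y)=\Prob\{\iota=i\,|\,G=y\}$ is positive, smooth and log-concave;
\item[\rm(ii)] the vectors $\mu_i=\bE\{G\,|\,\iota=i\}$ satisfy $\bE\|\mu_\iota-y_\iota\|^2\leq1$.
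\end{enumerate}
\end{lemma}
{\bf Proof.} {\bf 1$^o$.} Given $a=(a_1,\dots,a_N)\in(\bR^m)^N$, let $f(y)=\max_ia_i^T(y-y_i)$. We claim that $\bE f(G)\geq0$.

Suppose not. The function $f_0(y)=\frac12(f(y)+f(-y))$ is even, convex and piecewise affine. It is nonnegative at every $y_i$, and
$\bE f_0(G)<0$. Put $\psi=f_0-f_0(0)\geq0$ and choose $B$ with $\bE\psi(G)<B<-f_0(0)$.

The set $\{y:\psi(\epsilon y)\leq B\}$ is a symmetric polyhedron with the origin in its interior, so it equals $\{y:\|H^Ty\|_\infty\leq1\}$
for some $H$. By convexity $\psi(\epsilon G)\leq\epsilon\psi(G)$, so $H$ is valid by Markov's inequality. But
$\psi(y_i)\geq-f_0(0)>B$ for all $i$, that is, $\|H^Ty_i\|_\infty>\epsilon$ for all $i$. This contradicts the assumption.

{\bf 2$^o$.} By 1$^o$, the smooth function
\[
\Phi(a)=\bE\ln\sum_i\exp\{a_i^T(G-y_i)\}
\]
is nonnegative, and $\Phi(0)=\ln N$. For $\eta>0$, let $a$ minimize $\Phi(a)+\frac\eta2\|a\|^2$. Then $\eta\|a\|^2\leq2\ln N$. Define $\iota$ by
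\[
\pi_i(y)=\frac{\exp\{a_i^T(y-y_i)\}}{\sum_j\exp\{a_j^T(y-y_j)\}}.
\]
This gives (i). The optimality condition reads $\Prob\{\iota=i\}(\mu_i-y_i)=-\eta a_i$, whence
$\bE\|\mu_\iota-y_\iota\|\leq\sqrt{2\eta N\ln N}$. By Jensen's inequality, $\bE\|\mu_\iota-y_\iota\|^3$ is bounded uniformly in $\eta$. By the Cauchy--Schwarz
inequality, (ii) holds for small $\eta$. \qed

\subsection{Hiding the sign}
We use two known facts.
\begin{enumerate}
\item[(A)] \cite{EM20} Let a law on $\bR^m$ have mean $\mu$ and a positive, smooth, log-concave density with respect to $\gamma$.
Then it is the law of $\mu+\int_0^1\Gamma_u\,dW_u$, where $W$ is a standard Brownian motion and $\Gamma$ is an adapted symmetric matrix process with
$0\preceq\Gamma_u\preceq I$. (Take the F\"ollmer process. The bound on $\Gamma_u$ is the Brascamp--Lieb inequality.)
\item[(B)] \cite[Theorem 5.2.1]{BGL14} If $X$ is independent of $G'\sim\gamma$ and $0\leq r\leq1$, then
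$\KL(rX+\sqrt{1-r^2}\,G'\,\|\,\gamma)\leq r^2\,\KL(X\|\gamma)$.
\end{enumerate}

\begin{lemma}\label{sign}
Let $(G,\iota)$ satisfy property {\rm(i)} of Lemma \ref{prior}, and let $\mu_i=\bE\{G\,|\,\iota=i\}$. Let $V\in\{-1,1\}$ be a function of $\iota$, and let
$\Prob\{V=v\}\geq1/2$. For $0<t\leq1/2$, let $P$ be the conditional law of $t\mu_\iota+\xi$ given $V=v$, where $\xi\sim\gamma$ is independent of $\iota$.
Then there is a law $Q$, invariant under $y\mapsto-y$, such that
\[
\KL(P\|Q)\leq4t^2\ln2+4t^6\,\bE\|\mu_\iota\|^2.
\]
\end{lemma}
{\bf Proof.} {\bf 1$^o$.} Applying (A) conditionally on $\iota$, we realize $G=\mu_\iota+\int_0^1\Gamma_u\,dW_u$ with $W$ independent of $\iota$. Put
$\Omega=(\iota,W)$ and $\Sigma=I-\int_0^1\Gamma_u^2\,du$. Then $0\preceq\Sigma\preceq I$, and by It\^o's isometry
\begin{equation}\label{trace}
\bE\,\Tr\,\Sigma^2\leq\bE\,\Tr\,\Sigma=m-\bE\|G-\mu_\iota\|^2=\bE\|\mu_\iota\|^2.
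\end{equation}
Let $W'$ be a Brownian motion independent of $\Omega$, and take
\[
\xi=t\int_0^1\Gamma_u\,dW_u+\int_0^1(I-t^2\Gamma_u^2)^{1/2}\,dW'_u.
\]
By L\'evy's characterization, applied conditionally on $\iota$, this vector is standard Gaussian and independent of $\iota$.
Given $\Omega$, the vector $Y=t\mu_\iota+\xi$ has the law $\cN(tG,\,(1-t^2)I+t^2\Sigma)$.

{\bf 2$^o$.} We split $Y$ into a part that sees only $\Sigma$ and a part that sees only $G$. Let $G',G''\sim\gamma$ be independent of each other and of $\Omega$, and set
\[
Y_1=(I+2t^2\Sigma)^{1/2}G',\qquad Y_2=\sqrt2\,tG+\sqrt{1-2t^2}\,G''.
\]
Given $\Omega$, the vector $(Y_1+Y_2)/\sqrt2$ has the same law as $Y$. Since $x-\ln(1+x)\leq x^2/2$ for $x\geq0$, (\ref{trace}) gives
\[
\cI(Y_1;\Omega)\leq\bE\,\KL\big(\cN(0,I+2t^2\Sigma)\,\|\,\gamma\big)\leq t^4\,\bE\|\mu_\iota\|^2.
\]
Let $U=(V,Y_1)$. Then $\cI(U;G)\leq\cI(U;\Omega)\leq\ln2+\cI(Y_1;\Omega)$. Both $G$ and $Y_2$ have the law $\gamma$, and $G''$ is independent of $(U,G)$.
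So (B), applied conditionally on $U$, yields
\begin{equation}\label{info}
\cI(U;Y_2)\leq2t^2\,\cI(U;G)\leq2t^2\ln2+2t^6\,\bE\|\mu_\iota\|^2.
\end{equation}

{\bf 3$^o$.} Let $P_1$ and $P_{12}$ be the laws of $Y_1$ and $(Y_1,Y_2)$ given $V=v$. Then
$\Prob\{V=v\}\,\KL(P_{12}\|P_1\otimes\gamma)\leq\cI(U;Y_2)$. The map $(y_1,y_2)\mapsto(y_1+y_2)/\sqrt2$ sends $P_{12}$ to $P$. It sends $P_1\otimes\gamma$ to a
mixture $Q$ of centered Gaussian laws, which is symmetric. Data processing and (\ref{info}) complete the proof. \qed

\subsection{Putting things together}
\begin{proposition}\label{upper}
For every $A$, $g$, every convex compact $\cX=-\cX$ and every $1\leq s\leq n$, with $D=s\ln(en/s)$,
\[
\Risk^*_s\geq c\,D^{-1/2}\,\mR_s,\qquad\qquad\Risk^*_{2s}\geq c\,D^{-1/6}\,\mR_s.
\]
\end{proposition}
{\bf Proof.} {\bf 1$^o$.} We may assume $\mR_s>0$. Fix $0<\rho<\mR_s$ and let $Z=\{z\in\cX^s-\cX^s:|g^Tz|\geq\rho\}$. Choose a finite symmetric set
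$\{z_i\}\subset Z$ such that every $z\in Z$ satisfies $\|A(z-z_i)\|\leq1$ for some $i$.

For every valid $H$, some $z\in Z$ has $\|H^TAz\|_\infty\leq2$, and so some $z_i$ has $\|H^TAz_i\|_\infty\leq3$. Thus Lemma \ref{prior} applies to
$y_i=\frac\epsilon3Az_i$. Let $\iota$ and $\mu_i$ be given by that lemma.

{\bf 2$^o$.} Each $y_i$ lies in one of at most $\binom ns^2\leq e^{2D}$ subspaces of dimension at most $2s$. Let $\Pi$ run through the orthogonal projectors onto
them. Then
\[
\bE\max_\Pi\|\Pi G\|^2\leq4\ln\sum_\Pi\bE e^{\|\Pi G\|^2/4}\leq4(2D+s\ln2)\leq11D.
\]
If $\Pi y_i=y_i$, then $\|\mu_i\|^2\leq\bE\{\|\Pi G\|^2\,|\,\iota=i\}+\|\mu_i-y_i\|^2$. Therefore
\begin{equation}\label{second}
\bE\|\mu_\iota\|^2\leq12D,\qquad\bE\|y_\iota\|^2\leq26D.
\end{equation}

{\bf 3$^o$.} By (\ref{second}), some $z_i=x-x'$ with $x,x'\in\cX^s$ has $\theta\|Az_i\|\leq1$, where $\theta=\epsilon/(3\sqrt{26D})$.
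The signals $\theta x$ and $\theta x'$ belong to $\cX^s$. The laws of their observations are at total variation distance at most $1/\sqrt{2\pi}<1-2\epsilon$.
Hence $\Risk^*_s\geq\theta\rho/2$.

{\bf 4$^o$.} Let $V=\mathrm{sign}(g^Tz_\iota)$, choose $v$ with $\Prob\{V=v\}\geq1/2$, and put $t=D^{-1/6}/20$ and $\theta=t\epsilon/3$.
Draw $\iota$ conditionally on $V=v$, and consider the two random signals $\pm\theta z_\iota$. They belong to $\cX^{2s}$, since $\cX-\cX=2\cX$.
The values of $g^Tx$ on them have fixed opposite signs and magnitude at least $\theta\rho$.

The observation of $\theta z_\iota$ is $ty_\iota+\xi$. Call its law $P'$. The observation of $-\theta z_\iota$ has the reflected law.
By Lemma \ref{sign} and (\ref{second}), $\KL(P\|Q)<0.007$. By Pinsker's inequality, $P$ is within $0.06$ of $Q$ in total variation.
Moreover, $P'$ is within
\[
t\,\bE\{\|\mu_\iota-y_\iota\|\ |\ V=v\}/\sqrt{2\pi}\leq2t/\sqrt{2\pi}<0.04
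\]
of $P$. As $Q$ is symmetric, $P'$ is within $0.2<1-2\epsilon$ of its reflection.

The sign of an estimate with risk below $\theta\rho$ would distinguish these two laws with both errors at most $\epsilon$, which is impossible.
So $\Risk^*_{2s}\geq\theta\rho$. Now let $\rho\to\mR_s$. \qed

\paragraph{Remark.} Read as an upper bound on $\mR_s$, the proposition says that good contrasts exist. It gives no efficient way
to find them, and they need not split $\epsilon$ equally among the columns, as the contrasts of \cite{JN26} do. The lower bounds below
cover every valid matrix.

\section{Matching examples}\label{examples}
In each example we specify $F$, $A_0$, $g$ and a random \emph{test signal} $z\in\mathrm{Ker}\,F$ with finitely many values. We then take
$A=[\lambda F;A_0;\delta I_n]$, with $\lambda$ as in Lemma \ref{exact} and $\delta>0$ so small that $\delta\|z\|\leq1$. In particular, $A$ has full column rank.
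The set $\cX$ is any box centered at the origin that contains all values of $z$. If a construction uses fewer than $n$ coordinates, we pad $F$, $A_0$, $g$ and $z$ with zeros.

In both cases we check that
\begin{equation}\label{invisible}
\bE\phi(Az)\leq C\,\overline\phi\quad\hbox{for every seminorm $\phi$ on $\bR^m$.}
\end{equation}
By Observation \ref{onehot}(a), the rows $\delta I_n$ do not matter here. By Observation \ref{onehot}(c), inequality (\ref{invisible}) gives, for each valid $H$, a value
of $z$ with $\|H^TAz\|_\infty\leq C$. So if $z$ is $2s$-sparse and $g^Tz$ is a positive constant, then
\begin{equation}\label{floor}
\mR_s\geq c\,g^Tz.
\end{equation}

\subsection{Sparsity below $2s$}
Here the exact rows confine the support of the signal to a small set, but fixed contrasts cannot take advantage of this. The following lemma is proved in the appendix.

\begin{lemma}\label{generic}
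Let $S<r\leq n'$. For almost every $F\in\bR^{r\times n'}$ and for every $y$, the supports of the $S$-sparse solutions of $Fu=y$ together cover at most
$Sr/(r-S)$ coordinates.
\end{lemma}

\begin{proposition}\label{half}
Let $2\leq s\leq S\leq2s-2$ and $n\geq256sS^2$. There are $A$ of full column rank, $g$ and a box $\cX$ such that $\mR_s>0$ and
\[
\mR_s\geq c\,(2-S/s)^{3/2}\,D^{1/2}\,\Risk^*_S.
\]
\end{proposition}
{\bf Proof.} Put $b=\lfloor(2s-S)/2\rfloor$, $r=2s-b$ and $N=\lfloor(n-2s)/b\rfloor$. Then $r-S\geq b\geq(2s-S)/3$ and $N\geq n/(2s)\geq128s^2$.

Write $x=(x',x'')\in\bR^{bN}\times\bR^r$. Let $A_0x=x'$ and $g^Tx=\one^Tx'$. Take $F$ as in Lemma \ref{generic}, with its last $r$ columns independent.
Multiplying on the left by an invertible matrix, we may assume $F=[F',I_r]$.

Split $x'$ into $b$ groups of $N$ coordinates. In each group, let $z'$ have one nonzero entry $\sqrt{\ln N}$ at an independent uniform position, and let
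$z''=-F'z'$. Then $z$ is $2s$-sparse and $g^Tz=b\sqrt{\ln N}$. Since $\|\bE z'\|^2=b\ln N/N\leq1$, Observation \ref{onehot}(a,b) gives
(\ref{invisible}). By (\ref{floor}), $\mR_s\geq cb\sqrt{\ln N}$.

On the other hand, $Fx$ determines a set of at most $Sr/b\leq4s^2/b$ coordinates that contains the support of $x$. Summing the noisy entries of $x'$ over
this set estimates $g^Tx$ with error at most $Cs/\sqrt b$, with probability at least $1-\epsilon/2$. By Lemma \ref{exact}, $\Risk^*_S\leq Cs/\sqrt b$.
It remains to note that $s\ln N\geq cD$. \qed

\subsection{Arbitrary sparsity}
Call $\wh g$ an \emph{estimate of polyhedral type} if
\[
\wh g(\omega)=g^T\wh x(\omega)+f^T(\omega-A\wh x(\omega)),
\]
where $f\in\bR^m$ is fixed and, for some valid $H$, we have $\wh x(\omega)=0$ whenever $\|H^T\omega\|_\infty\leq1$.
This covers the plain and the linearly corrected estimates of \cite{JN26}. It also covers their versions in which $\|\cdot\|_1$ is replaced by $\|\cdot\|_0$, or by any other
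penalty whose unique minimizer is the origin.

\begin{proposition}\label{sixth}
Let $2\leq s\leq S$ and $n\geq256sS^2$. There are $A$ of full column rank, $g$, a box $\cX$ and a number $L\geq1$ such that
\begin{enumerate}
\item[\rm(i)] $\mR_s\geq cL$, and $\Risk_\epsilon[\wh g|\cX^s]\geq cL$ for every estimate $\wh g$ of polyhedral type;
\item[\rm(ii)] $\Risk^*_S\leq C\,(S/s)\,D^{-1/6}L$.
\end{enumerate}
\end{proposition}

In the example, the target is a sum over many blocks. A block cannot contribute to the sum without producing energy in a high-dimensional
observation. This energy escapes all contrasts, but a $\chi^2$ test detects it.

\subsubsection{The construction}
Set
\[
\ell=\lfloor\log_4(n/s)\rfloor,\quad \overline D=s\ell,\quad L=\lceil\overline D^{1/3}/\ell\rceil,\quad
\ell_1=\lceil\overline D^{1/3}/L\rceil,\quad b=\lfloor s/(2L)\rfloor.
\]
Then $2^\ell\geq8S$, $\ell\geq4$ and $\overline D\asymp D$. If $L\geq2$, then $s>\ell^2$, $L\leq2(s/\ell^2)^{1/3}\leq s^{1/3}\leq2^{\ell/3}$ and $\ell_1\geq\ell/2$.
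It follows that in all cases
\begin{equation}\label{param}
\ell_1\leq\ell,\qquad \overline D^{1/3}\leq L\ell_1\leq2\overline D^{1/3},\qquad L\leq2^{2\ell_1/3},\qquad b\geq\frac s{4L}.
\end{equation}

The signal consists of $L2^{\ell_1}$ blocks $x_\theta$, arranged in $L$ families of $2^{\ell_1}$ blocks. A block is a pair $u=(u',u'')$, where $u''\in\bR^b$ and $u'$ has entries
$u'_{iw}$ indexed by $i\leq b$ and $w\in\{0,1\}^\ell$. This uses at most $s4^\ell\leq n$ coordinates. Put
\[
\tau(u)=\frac1b\sum_{i,w}u'_{iw},\qquad\qquad g^Tx=\sum_\theta\tau(x_\theta).
\]

For $1\leq q\leq\ell$, cut each string $w$ into $\lfloor\ell/q\rfloor$ consecutive pieces of length $q$ and drop the remainder. For piece number $p$, define
$v_{qp}(u)\in\bR^{b2^q}$ as follows. Its entry $(i,a)$, with $a\in\{0,1\}^q$, is the sum of the $u'_{iw}$ over those $w$ whose $p$-th piece is $a$. Let
\[
U_qu=\big(v_{qp}(u)-2^{-q}\tau(u)\one\big)_{p\leq\lfloor\ell/q\rfloor}\in\bR^{d_q},\qquad d_q=\lfloor\ell/q\rfloor\,b2^q.
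\]
The vector $v_{qp}(u)$ has at most $\|u\|_0$ nonzero entries, and they sum to $b\tau(u)$. If $\|u\|_0\leq b2^{q-1}$, then the Cauchy--Schwarz inequality gives
$\|v_{qp}(u)\|^2\geq2^{1-q}b\tau(u)^2$. Subtracting the mean entry removes $2^{-q}b\tau(u)^2$. Thus
\begin{equation}\label{energy}
\|u\|_0\leq b2^{q-1}\quad\Longrightarrow\quad\|U_qu\|^2\geq\frac{b\ell}{2q2^q}\,\tau(u)^2.
\end{equation}

Finally, let $F_0=[F_0',I_b]$ be a matrix with $b$ rows, acting on a block, in which any $b$ columns are independent. A generic $F_0'$ will do.
The matrix $F$ applies $F_0$ to every block. The matrix $A_0$ produces, for every block $\theta$,
\[
\alpha_\theta=\sqrt{\ell_1}\,\tau(x_\theta),\qquad\beta_{\theta q}=2^{-q/8}U_qx_\theta\quad(1\leq q\leq\ell).
\]
It also has, for each $q$, a group of $d_q$ zero rows with output $\beta_{0q}=0$. These rows calibrate the unknown noise level.

\subsubsection{Risk analysis of polyhedral estimates}
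{\bf Proof of Proposition \ref{sixth}(i).} Choose one block from each family, uniformly and independently. In each chosen block and for each $i\leq b$, set
$z'_{iw}=1$ for one independent uniform $w$, and put $z''=-F_0'z'$. All other entries of $z$ vanish. Then $Fz=0$, $g^Tz=L$, and $z$ has at most $2bL\leq s$ nonzero entries.

We verify (\ref{invisible}) part by part. The $\alpha$-part of $Az$ equals $\sqrt{\ell_1}E$, with $E$ as in Observation \ref{onehot}(b) and $N=2^{\ell_1}$, plus a constant vector.
That vector has squared norm $L\ell_12^{-\ell_1}\leq C$ by (\ref{param}). So this part contributes at most $C\overline\phi$.

Now condition on the chosen blocks and fix $q$. Distinct pieces of a uniform string are independent and uniform. Hence the $\beta_{\cdot q}$-part equals $2^{-q/8}E$, with $E$ as in
Observation \ref{onehot}(b) and $N=2^q$. It contributes at most $C2^{-q/8}\overline\phi$. Summing over $q$ proves (\ref{invisible}), and (\ref{floor}) gives $\mR_s\geq cL$.

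Let $\wh g$ be of polyhedral type. Apply (\ref{invisible}) to $\phi(y)=\|H^Ty\|_\infty+|f^Ty|/\|f\|$, dropping the last term if $f=0$. Since $\overline\phi\leq3$, a suitable
multiple $x\in\cX^s$ of a value of $z$ satisfies
\[
\|H^TAx\|_\infty\leq\tfrac12,\qquad|f^TAx|\leq\tfrac12\|f\|,\qquad\rho:=g^Tx\geq cL.
\]
Take the noise level $\varsigma=1/2$. With probability at least $1-\epsilon$ we have $\|H^T\omega\|_\infty\leq1$, and then the error of $\wh g$ equals $f^T\omega-\rho$.

The variable $f^T\omega-\rho$ is Gaussian. If $\|f\|\leq\rho$, its mean has magnitude at least $\rho/2$. Otherwise its standard deviation is at least $\rho/2$. In both cases its magnitude exceeds
$\rho/4$ with probability greater than $1/2$. So the error exceeds $\rho/4$ with probability greater than $1/2-\epsilon\geq\epsilon$. \qed

\subsubsection{Designing a better estimate}
{\bf Proof of Proposition \ref{sixth}(ii).} By Lemma \ref{exact}, we may assume that $Fx$ is observed exactly, provided we keep the failure probability below $\epsilon/2$.
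Let $x$ be $S$-sparse and $s_\theta=\|x_\theta\|_0$. Call a block \emph{long} if $s_\theta>b/2$. There are at most $2S/b$ long blocks.

{\bf 1$^o$. Removing short blocks.} The equation $F_0u=F_0x_\theta$ has at most one solution with $\|u\|_0\leq b/2$. Let $u_\theta$ be this solution if it exists, and $u_\theta=0$ otherwise. Put
$r_\theta=x_\theta-u_\theta$. Then $r_\theta=0$ unless the block is long, and always $\|r_\theta\|_0\leq2s_\theta$.

Subtracting the known contribution of $u_\theta$ from the observations leaves
\[
\widetilde\alpha_\theta=\sqrt{\ell_1}\,\tau(r_\theta)+\varsigma\eta_\theta,\qquad
\widetilde\beta_{\theta q}=\nu_{\theta q}+\varsigma\zeta_{\theta q},\qquad\nu_{\theta q}=2^{-q/8}U_qr_\theta,
\]
with independent standard Gaussian $\eta_\theta$ and $\zeta_{\theta q}$. The zero rows give $\widetilde\beta_{0q}=\varsigma\zeta_{0q}$, and we put $\nu_{0q}=0$.

{\bf 2$^o$. The estimate.} Let
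\[
\Lambda_q=\ln\big(16\cdot2^q(L2^{\ell_1}+1)/\epsilon\big),\qquad\Delta_q=2\sqrt{d_q\Lambda_q}+2\Lambda_q.
\]
By (\ref{param}), $\Lambda_q\leq Cq\ell_1$, and so $\Delta_q\leq C2^{q/2}\sqrt{b\ell\ell_1}$. We \emph{select} block $\theta$ if
$\|\widetilde\beta_{\theta q}\|^2-\|\widetilde\beta_{0q}\|^2>2\Delta_q$ for some $q$, and we set
\[
\wh g=\sum_\theta\tau(u_\theta)+\ell_1^{-1/2}\sum_{\theta\ \rm selected}\widetilde\alpha_\theta.
\]
The error of this estimate is
\begin{equation}\label{error}
\wh g-g^Tx=\varsigma\,\ell_1^{-1/2}\sum_{\theta\ \rm selected}\eta_\theta\ -\sum_{\theta\ \rm not\ selected}\tau(r_\theta).
\end{equation}

{\bf 3$^o$. The selection.} By the $\chi^2$ deviation inequality \cite[Lemma 1]{LM00}, the Gaussian tail bound and the union bound, the following holds with probability at least $1-\epsilon/4$ for all $q$ and all
$\theta$, including $\theta=0$:
\[
\big|\|\zeta_{\theta q}\|^2-d_q\big|\leq\Delta_q,\qquad|\nu_{\theta q}^T\zeta_{\theta q}|\leq\sqrt{2\Lambda_q}\,\|\nu_{\theta q}\|.
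\]
On this event only long blocks are selected. If a block is not selected, then for every $q$
\[
2\Delta_q\geq\|\nu_{\theta q}\|^2-2\sqrt{2\Lambda_q}\,\|\nu_{\theta q}\|-2\Delta_q\geq\tfrac12\|\nu_{\theta q}\|^2-4\Delta_q,
\]
so that $\|\nu_{\theta q}\|^2\leq12\Delta_q$.

{\bf 4$^o$. The bias.} Consider a long block that is not selected, and take the smallest $q$ with $b2^{q-1}\geq2s_\theta$. Then $2^q<8s_\theta/b\leq2^\ell$, so $q\leq\ell$.
By (\ref{energy}) and 3$^o$,
\[
\tau(r_\theta)^2\leq\frac{2q2^q}{b\ell}\,2^{q/4}\,12\Delta_q\leq Cq2^{7q/4}\sqrt{\frac{\ell_1}{b\ell}}\leq C4^q\,\overline D^{-1/3}.
\]
The last step uses $\ell_1/(b\ell)\leq4L\ell_1/\overline D\leq8\overline D^{-2/3}$. Thus $|\tau(r_\theta)|\leq C(s_\theta/b)\overline D^{-1/6}$. The second sum in (\ref{error}) has magnitude at most
\[
C\,(S/b)\,\overline D^{-1/6}\leq C\,(S/s)\,L\,\overline D^{-1/6}.
\]

{\bf 5$^o$. The noise.} The selection is independent of the $\eta_\theta$. Given the $\zeta_{\theta q}$, on the event of 3$^o$, the first term in (\ref{error}) is centered Gaussian with variance at most
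\[
\frac{2S}{b\ell_1}\leq\frac{8S}s\cdot\frac{L^2}{L\ell_1}\leq\frac{8S}s\,L^2\,\overline D^{-1/3}.
\]
With conditional probability at least $1-\epsilon/4$, its magnitude is at most $C(S/s)L\overline D^{-1/6}$. Together with 4$^o$, this proves (ii). \qed

\paragraph{Remark.} Since $\Risk^*_S$ increases with $S$, Propositions \ref{upper}, \ref{half} and \ref{sixth} give the two-sided statement of the introduction.
We have not determined the sharp dependence on $S/s$ as this ratio grows or approaches 2 from below. Proposition \ref{half} concerns the ideal bound only,
whereas Proposition \ref{sixth} also concerns actual risks.

\appendix
\section{Miscellaneous proofs}

{\bf Proof of Lemma \ref{exact}.} For an $S$-element set $J$ of coordinates, let $E_J=F(\bR^J)$. There is a constant $\kappa=\kappa(F,S)$ with two properties. First, every $y\in E_J$ has a preimage in $\bR^J$
of norm at most $\kappa\|y\|$. Second, for every nonempty family $\mathcal J$ of such sets,
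\[
\mathrm{dist}\Big(y,\bigcap_{J\in\mathcal J}E_J\Big)\leq\kappa\max_{J\in\mathcal J}\mathrm{dist}(y,E_J)\qquad\forall y.
\]
Indeed, the two sides are seminorms with the same kernel, and there are finitely many families.

Let $\omega_1$ and $\omega_0$ be the observations coming from $\lambda F$ and $A_0$, and put $y=\omega_1/\lambda$. For some $R$ independent of $\lambda$ and $x$, we have
$\|y-Fx\|\leq R/\lambda$ with probability at least $1-\epsilon/4$. Let $\mathcal J$ consist of the $J$ with $\mathrm{dist}(y,E_J)\leq R/\lambda$, and let $\wh y$ be the projection of $y$ onto
$\bigcap_{J\in\mathcal J}E_J$.

On the event above, $\mathcal J$ contains a set $J$ that includes the support of $x$. Hence $\wh y=F\widetilde x$ for some $\widetilde x\in\bR^J$ with
$\|\widetilde x-x\|\leq\kappa(\kappa+1)R/\lambda$. The vector $\widetilde x$ depends only on $x$ and $\omega_1$.

By homogeneity, a rescaled version of the given estimate has error at most $\sqrt2\rho$ for noise levels up to $\sqrt2$. Apply it to $(\wh y,\,\omega_0+G')$, where $G'$ is an independent standard Gaussian vector.
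The noise level of $\omega_0+G'$ lies in $[1,\sqrt2]$. So, given $\omega_1$, its law is within $\|A_0(\widetilde x-x)\|$ in total variation of the law that corresponds to the signal $\widetilde x$.
For large $\lambda$ this distance is at most $\epsilon/4$, and $|g^T(\widetilde x-x)|\leq\rho/2$. The error is then at most $2\rho$ with probability at least $1-\epsilon$. \qed

\medskip\noindent
{\bf Proof of Lemma \ref{generic}.} Fix $k\geq2$ and supports $J_1,\dots,J_k$ of size $S$. Consider the tuples $(F,u^1,\dots,u^k)$ in which the $u^i\in\bR^{J_i}$ are affinely independent and
$Fu^1=\dots=Fu^k$. Given the $u^i$, these are $r(k-1)$ independent linear conditions on $F$. So the tuples form a manifold of dimension $kS+rn'-r(k-1)$, or the empty set.

If $k(r-S)>r$, this dimension is less than $rn'$, and the matrices $F$ that occur form a null set. There are finitely many choices of $k\leq n'+1$ and of the supports.
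Hence, for almost every $F$ and every $y$, at most $r/(r-S)$ of the $S$-sparse solutions of $Fu=y$ are affinely independent. All $S$-sparse solutions lie in the affine hull of a maximal such family,
so their supports lie in the union of its supports. \qed

\end{document}
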